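# SET-CONSTRAINED ALMOST EXTREMALITY VIA LINEAR LOCAL CONNECTEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost and exact minimum points on a closed subset $M$ of a Banach space, subject to $p$ equations and finitely many inequalities. The constraint maps are continuous and are Hadamard differentiable at the feasible points, where a Mangasarian–Fromovitz condition holds relative to the Clarke tangent cone. The multiplier rule with the Clarke normal cone is proved, without any bound on the oscillation of the derivatives, when $M$ is linearly locally $(p-2)$-connected. For every $p\ge 2$, the index $p-2$ cannot be lowered. A mixed form of the result contains Turinici's almost extremality theorem.

**0. Introduction.** Let $M$ be a closed subset of a real Banach space $X$. Given $F:X\to\mathbb R$, $T:X\to\mathbb R^p$ and $S:X\to\mathbb R^m$, consider

$$(P_{\min})\qquad \inf\{F(x);\ x\in M_{TS}\},\qquad M_{TS}=\{x\in M;\ Tx=0,\ Sx\ge0\}.$$

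Extending a theorem of Ekeland [7], Turinici [15, Theorem 5.1] obtained feasible almost minimum points which almost satisfy the multiplier rule with the Clarke normal cone to $M$. He assumed that the derivatives of $T$ and of the active inequalities oscillate, near each feasible point, by less than half of their modulus of surjectivity.

Such a hypothesis is unnecessary on sufficiently simple sets; see Halkin [9] when there is no set constraint, and Ioffe [11] for convex sets and Lipschitz data. For general closed sets, the example of Bressan [4] shows that Clarke tangency and differentiability at a single point do not combine well; see also Sussmann [14]. Motta, Palladino and Rampazzo [13] recently reconciled the two notions in finite dimensions, for sets which are locally prox-regular or locally contain their translated Clarke cone.

We determine how much connectedness of $M$ is needed for a given number of equations. Roughly, $M$ is *linearly $k$-connected* at a point if nearby spheres of dimension at most $k$ can be filled in $M$ by balls of comparable diameter. Under the differentiability and qualification assumptions of the abstract, we prove the following.

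a) If $M$ is linearly $(r-2)$-connected, then $r$ of the equations, and all the inequalities, need no oscillation bound. For the other $p-r$ equations, oscillation below the full modulus of surjectivity suffices; the modulus is computed on the Clarke directions annihilated by the derivatives of those $r$ equations. The weak\* closure in the conclusion of [15] can be omitted.

b) For each $p\ge2$ there is a linearly $(p-3)$-connected set in $\mathbb R^{2p+1}$ on which the rule fails for $p$ locally Lipschitz, everywhere Fréchet differentiable equations. The same example shows that the oscillation constant in a) is optimal.

The usual argument by Brouwer's theorem places an $r$-dimensional ball inside $M$, which suggests connectedness of index $r-1$. We save one index by moving an $(r-1)$-sphere inside $M$ in small jumps. A maximality principle in the space of all such spheres replaces the ball.

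Sections 1 and 2 contain the tools, and Section 3 the implicit function theorem. The dual step is in Section 4. Sections 5 and 6 treat almost and exact minimum points, and Section 7 gives the example.

**1. Tangent cones and local connectedness.** We write $B$, $B^*$ for the closed unit balls of $X$, $X^*$, and $M[v,\delta]=M\cap(v+\delta B)$. The Euclidean norm is $|\cdot|$. The unit sphere and closed unit ball of $\mathbb R^{n+1}$ are $\Sigma^n$ and $D^{n+1}$. Maps defined on them are always continuous, and $\|\cdot\|_\infty$ is the supremum norm.

Fix $v\in M$. The *Clarke tangent cone* [6] is

(1D1) $C(v;M)=\{h\in X;\ s^{-1}d(x+sh,M)\to0 \text{ as } M\ni x\to v,\ s\to0+\}$.

For $n\ge0$, let $C_n(v;M)$ consist of all $h\in X$ with the following property:

(1D2) for each $\eta>0$ there is $\delta>0$ such that, for all $f:\Sigma^n\to M[v,\delta]$, $c:\Sigma^n\to[0,1]$ and $s\in\,]0,\delta]$, some $g:\Sigma^n\to M$ satisfies $\|g-f-sch\|_\infty\le\eta s$.

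This is uniform tangency, in the sense of Krastanov and Ribarska [12], in a space of maps. We also put $C_{-1}(v;M)=C_0(v;M)$.

**Proposition 1.1.** *The set $C_n(v;M)$ is a closed convex cone, and $C_n(v;M)\subseteq C_0(v;M)=C(v;M)$. Moreover, given $h_1,\dots,h_k\in C_n(v;M)$ and $\eta>0$, there is $\delta>0$ such that, for all $f:\Sigma^n\to M[v,\delta]$, $c_i:\Sigma^n\to[0,1]$ and $s\in\,]0,\delta]$, some $g:\Sigma^n\to M$ satisfies*

(1.1) $\|g-f-s\sum_i c_ih_i\|_\infty\le\eta s$.

**Proof.** Apply (1D2) to $h_1,\dots,h_k$ in turn, with accuracy $\eta/k$. The intermediate maps stay within $\delta(1+\eta+\sum\|h_i\|)$ of $v$, so all steps are allowed when $\delta$ is small. This gives (1.1).

Taking $k=2$ and $c_1=c_2$ shows that $C_n(v;M)$ is closed under addition. Positive homogeneity follows by rescaling $s$, and closedness from $\|sc(h-h')\|_\infty\le s\|h-h'\|$. Constant maps $f$, with $c=1$, give $C_n(v;M)\subseteq C(v;M)$. For $n=0$, the converse follows by treating the two points of $\Sigma^0$ separately. **q.e.d.**

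We call $M$ *linearly $k$-connected at $v$* if there are $\kappa\ge1$ and $\delta_0>0$ such that

(1D3) for $0\le j\le k$, each $f:\Sigma^j\to M[v,\delta_0]$ extends to a map $D^{j+1}\to M$ whose image has diameter at most $\kappa\operatorname{diam}f(\Sigma^j)$.

This is a local form of the linear local contractibility used in metric geometry. For $k<0$ it is void. For $k=0$ it says that points $x,y\in M$ near $v$ are joined in $M$ by a path of diameter at most $\kappa\|x-y\|$.

Convex sets satisfy (1D3) for every $k$. So do sets admitting, near $v$, a continuous retraction $\pi$ with $\|\pi(x)-x\|\le L\,d(x,M)$: extend $f$ inside the convex hull of its image and compose with $\pi$. This covers the $L$-retracts of [3] and prox-regular subsets of Hilbert spaces. The property is also preserved by bi-Lipschitz homeomorphisms.

**Theorem 1.2.** *If $M$ is linearly $(n-1)$-connected at $v$, then $C_n(v;M)=C(v;M)$.*

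**Proof.** We may assume $n\ge1$. Let $h\in C(v;M)$ and $\eta>0$. For small $\delta$, and $f,c,s$ as in (1D2), the map $f_1=f+sch$ satisfies
$$d(f_1(\omega),M)<\eta s,\qquad\omega\in\Sigma^n.$$
Triangulate $\Sigma^n$ so that $f_1$ oscillates by at most $\eta s$ on each simplex. Put $b_0=1$ and $b_{j+1}=\kappa(2b_j+1)+2$. We construct $g$ on the $j$-skeleton, with values in $M$ and $\|g-f_1\|\le b_j\eta s$.

At the vertices this is possible by the displayed inequality. Suppose it is done for some $j<n$. On the boundary of a $(j+1)$-simplex, the image of $g$ has diameter at most $(2b_j+1)\eta s$. Extend $g$ over that simplex by (1D3). Comparison with a vertex gives $\|g-f_1\|\le b_{j+1}\eta s$ there.

All uses of (1D3) are legitimate if $\delta(1+\|h\|+b_n\eta)\le\delta_0$. We obtain $\|g-f_1\|_\infty\le b_n\eta s$, where $b_n$ does not depend on $\eta$. **q.e.d.**

The induction over skeleta is a classical device of the theory of retracts; see Hu [10].

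**2. Two solvability tools.** The first is a special case of the Brezis–Browder ordering principle [5]. We include its proof.

**Proposition 2.1.** *Let $W$ be a nonempty bounded closed convex subset of a Banach space $E$, and let $\mathcal D\subseteq E\times[0,\tau]$ be nonempty and closed. There is $(f,s)\in\mathcal D$ for which no $(g,s')\in\mathcal D$ satisfies $s'>s$ and $g-f\in(s'-s)W$.*

**Proof.** Write $(f,s)\preceq(g,s')$ when $s\le s'$ and $g-f\in(s'-s)W$. This is an order with closed graph. Choose an ascending sequence $(f_k,s_k)$ in $\mathcal D$ such that every successor $(g,s')\in\mathcal D$ of $(f_k,s_k)$ has $s'\le s_{k+1}+2^{-k}$.

Since $(s_k)$ converges and $W$ is bounded, the sequence is Cauchy. Its limit $(f,s)\in\mathcal D$ is an upper bound for it. A successor $(g,s')$ of the limit therefore has $s'\le s_{k+1}+2^{-k}$ for all $k$, so $s'=s$. **q.e.d.**

The second tool corrects a whole sphere at once. Let $G:X\to\mathbb R^q$ be continuous with $G(v)=0$, and let $P\subseteq X$ be a convex cone. We call $G$ *$P$-stable at $v$* if it is Lipschitz near $v$ and

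(2D1) for each $\lambda\in\mathbb R^q\setminus\{0\}$ there is $u\in P$ with
$$\limsup_{x\to v,\ s\to0+}s^{-1}\,\lambda\cdot(G(x+su)-G(x))<0 .$$

This is the usual regularity condition in terms of Clarke's directional derivative [6]. It is void for $q=0$.

To compare it with [15], let $G$ be Gâteaux differentiable near $v$ with $G'(v)P=\mathbb R^q$. For any norm on $\mathbb R^q$, put

(2D2) $\Delta_G(v)=\limsup_{x\to v}\|G'(x)-G'(v)\|$,

(2D3) $\gamma_P(G'(v))=\sup_{\|y\|=1}\inf\{\|u\|;\ u\in P,\ G'(v)u=y\}$.

Then $G$ is $P$-stable at $v$ provided that

(2H1) $\Delta_G(v)\,\gamma_P(G'(v))<1$.

Indeed, $G'$ is bounded near $v$, so $G$ is Lipschitz there. Given $\lambda$ of dual norm one, take a unit vector $y$ with $\lambda\cdot y=-1$. Choose $u\in P$ with $G'(v)u=y$ and $\Delta_G(v)\|u\|<1$. By the mean value theorem, the upper limit in (2D1) is at most $-1+\Delta_G(v)\|u\|<0$.

**Theorem 2.2.** *Let $P\subseteq C_n(v;M)$ be a convex cone, let $G$ be $P$-stable at $v$, and put $N=M\cap G^{-1}(0)$. There is a compact convex set $U$, with $0\in U\subseteq P$, having the following property. For each $\eta>0$ there is $\delta>0$ such that, whenever $f:\Sigma^n\to M[v,\delta]$ and $\max|G\circ f|\le\mu$ with $0<\mu\le\delta$, some $g:\Sigma^n\to N$ satisfies*

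(2.1) $g(\omega)-f(\omega)\in\mu(U+\eta B)$, $\ \omega\in\Sigma^n$.

**Proof.** If $q=0$, take $U=\{0\}$ and $g=f$. Let $q\ge1$, and let $L$ be a Lipschitz constant for $G$ near $v$.

By the Lipschitz property, a direction which satisfies (2D1) for one $\lambda$ does so uniformly for nearby $\lambda$. Hence there are a finite open cover $(O_i)$ of $\Sigma^{q-1}$, vectors $u_i\in P\cap B$ and a number $\nu\in\,]0,L[$ such that
$$\lambda\cdot(G(x+su_i)-G(x))\le-\nu s$$
for $\lambda\in O_i$, $x$ near $v$ and small $s\ge0$. Take a continuous partition of unity $(\chi_i)$ subordinate to this cover and put $u(\lambda)=\sum\chi_i(\lambda)u_i$. Making the steps $s\chi_i(\lambda)u_i$ one after another gives
$$\lambda\cdot(G(x+su(\lambda))-G(x))\le-\nu s$$
for all $\lambda\in\Sigma^{q-1}$, $x$ near $v$ and small $s\ge 0$.

Put $\tau=\nu/L^2$, $b(y)=\tau|y|\,u(y/|y|)$ for $y\neq0$, and $b(0)=0$. Expanding the square, we get for $x$ near $v$

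(2.2) $|G(x+b(Gx))|^2\le(1-2\nu\tau+L^2\tau^2)|Gx|^2=\theta^2|Gx|^2$,

where $\theta=(1-\nu^2/L^2)^{1/2}<1$. Define
$$\theta_1=\frac{1+\theta}2,\qquad U=\frac{\tau}{1-\theta_1}\operatorname{conv}(\{0\}\cup\{u_i\}_i),\qquad \eta_1=\min\Big\{\eta(1-\theta_1),\frac{\theta_1-\theta}L\Big\}.$$

Let $f_0=f$ and $s_j=\theta_1^j\mu$. Suppose $f_j:\Sigma^n\to M$ satisfies $|G\circ f_j|\le s_j$. Then $b\circ G\circ f_j=s_j\sum c_i\tau u_i$, where the $c_i$ are continuous, nonnegative and of sum at most one. Proposition 1.1 gives $f_{j+1}:\Sigma^n\to M$ with
$$\|f_{j+1}-f_j-b\circ G\circ f_j\|_\infty\le\eta_1s_j .$$
By (2.2), $|G\circ f_{j+1}|\le(\theta+L\eta_1)s_j\le s_{j+1}$. Moreover,
$$f_{j+1}(\omega)-f_j(\omega)\in(1-\theta_1)s_j(U+\eta B).$$

Since $\sum_j(1-\theta_1)s_j=\mu$, every point used lies within $\delta(1+\eta+\max_{u\in U}\|u\|)$ of $v$. Thus, for small $\delta$, the construction continues indefinitely. The maps $f_j$ converge uniformly to some $g:\Sigma^n\to N$. As $U+\eta B$ is closed and convex, (2.1) follows. **q.e.d.**

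The iteration is that of Graves [8], and $b$ plays the role of a contractor in the sense of Altman [1].

**3. Implicit functions without oscillation bounds.** A map $T$ is *Hadamard differentiable* at $v$ if there is a bounded linear operator $T'(v)$ such that, for every $h\in X$,

(3D1) $t^{-1}(T(v+th')-T(v))\to T'(v)h$ as $t\to0+$ and $h'\to h$.

This holds if $T$ is Fréchet differentiable at $v$, or Gâteaux differentiable at $v$ and Lipschitz near $v$. A subsequence argument shows that the convergence is uniform on compact sets of directions. That is, for compact $E\subseteq X$ and $\sigma>0$, there is $\beta>0$ with

(3.1) $|t^{-1}(T(v+te')-T(v))-T'(v)e|<\sigma$ whenever $e\in E$, $\|e'-e\|\le\beta$, $0<t\le\beta$.

Let $q,r\ge0$, $T=(G,H):X\to\mathbb R^q\times\mathbb R^r$ and $K=C_{r-1}(v;M)$. Assume that

(3H1) $T$ is continuous, $T(v)=0$, and $T$ is Hadamard differentiable at $v$;

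(3H2) $H'(v)K=\mathbb R^r$, and $G$ is $P$-stable at $v$ for $P=K\cap\ker H'(v)$.

Away from $v$, only continuity is required of $H$.

**Theorem 3.1.** *Under* (3H1) *and* (3H2), *each $h\in K$ with $T'(v)h=0$ satisfies*

(3.2) $d(v+th,\ M\cap T^{-1}(0))=o(t)$ as $t\to0+$.

*If $M$ is linearly $(r-2)$-connected at $v$, then $K$ is the Clarke cone $C(v;M)$.*

**Proof.** The last assertion follows from Theorem 1.2. Put $n=\max(r-1,0)$, and let $N$ and $U$ be as in Theorem 2.2. Let $L>0$ be a Lipschitz constant for $G$ near $v$.

*Step 1: a starting point.* Since $h\in C(v;M)$, there are $x_t\in M$ with $x_t=v+th+o(t)$. By (3D1), $G(x_t)=o(t)$. Apply Theorem 2.2 to the constant map $x_t$, with $\eta=1$ and $\mu=|G(x_t)|+t^2$. Any value of the resulting map gives

(3.3) $z_t\in N$, $\quad z_t=v+th+o(t)$.

This proves (3.2) if $r=0$. From now on $r\ge1$, so $n=r-1$.

*Step 2: small jumps of spheres in $N$.* Choose $a_i,a_i'\in K$ which $H'(v)$ maps to the $i$-th coordinate vector and to its negative, respectively. Put
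$$a(\omega)=\sum_{i=1}^r(\omega_i^+a_i+\omega_i^-a_i'),\qquad\omega\in\Sigma^n .$$
Then $H'(v)a(\omega)=\omega$. Let $\Lambda=L(\|a\|_\infty+1)$ and $V=\Lambda U$. Thus $V$ is a compact convex subset of $\ker H'(v)$. For $0<\eta\le1$, define
$$W_\eta=\{w:\Sigma^n\to X;\ w(\omega)\in a(\omega)+V+\eta B\text{ for all }\omega\}.$$
This set is nonempty, closed and convex in the Banach space of continuous maps $\Sigma^n\to X$. Its elements have norm at most
$$\rho=\|a\|_\infty+\max_{u\in V}\|u\|+1 .$$
We claim that there is $\delta=\delta(\eta)>0$ such that

(3.4) for all $f:\Sigma^n\to N[v,\delta]$ and $0<s\le\delta$, some $g:\Sigma^n\to N$ satisfies $g-f\in sW_\eta$.

Indeed, put $\eta_1=\eta/(1+\Lambda)$ and take $\delta$ small. Proposition 1.1 gives $f_1:\Sigma^n\to M$ with $\|f_1-f-sa\|_\infty\le\eta_1s$. Since $G\circ f=0$, we have $|G\circ f_1|\le\Lambda s$. Theorem 2.2 then gives $g:\Sigma^n\to N$ with $g(\omega)-f_1(\omega)\in\Lambda s(U+\eta_1B)$. Adding the two increments proves (3.4).

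*Step 3: a maximal sphere.* Fix $\sigma>0$. Take $\beta$ from (3.1), applied to $H$, to $\sigma$ and to the compact set
$$E=h+\sigma(a(\Sigma^n)+V).$$
Choose $\eta\in\,]0,1]$ with $\sigma\eta\le\beta/2$, and then $\delta$ from (3.4). Let $t\in\,]0,\beta]$ be so small that
$$\|z_t-v-th\|\le\beta t/2,\qquad\|z_t-v\|+\rho\sigma t\le\delta .$$
We show that $H$ has a zero in $N[z_t,\rho\sigma t]$. Suppose it has none.

Let $\mathcal D$ be the set of pairs $(f,s)$, with $f:\Sigma^n\to N$ and $0\le s\le\sigma t$, such that $f-z_t\in sW_\eta$ and $H\circ f$ is homotopic to a constant in $\mathbb R^r\setminus\{0\}$. The first requirement places the image of $f$ in $N[z_t,\rho\sigma t]$, so it already ensures that $H\circ f$ omits $0$. The pair $(z_t,0)$ belongs to $\mathcal D$.

If $f_k\to f$ uniformly, then $H\circ f_k\to H\circ f$ uniformly, because $H$ is continuous and $f(\Sigma^n)$ is compact. Using straight-line homotopies, we conclude that

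(3.5) if $H\circ f$ omits $0$, then $H\circ g$ is homotopic to $H\circ f$ in $\mathbb R^r\setminus\{0\}$ for all $g$ sufficiently close to $f$.

In particular, $\mathcal D$ is closed. Let $(f,s)\in\mathcal D$ be given by Proposition 2.1 with $W=W_\eta$.

Suppose $s<\sigma t$. For every small $s'>0$, (3.4) gives $g:\Sigma^n\to N$ with $g-f\in s'W_\eta$. By convexity, $g-z_t\in(s+s')W_\eta$. Since $\|g-f\|_\infty\le\rho s'$, (3.5) shows that $(g,s+s')\in\mathcal D$ for small $s'$. This contradicts the choice of $(f,s)$. Hence $s=\sigma t$.

Consequently, for each $\omega$ we can write $f(\omega)=v+te'$, where $\|e'-e\|\le\beta$ for some $e\in h+\sigma(a(\omega)+V)$. We have $H'(v)e=\sigma\omega$, so (3.1) gives
$$|t^{-1}H(f(\omega))-\sigma\omega|<\sigma,\qquad\omega\in\Sigma^{r-1}.$$
Thus $H\circ f$ is homotopic in $\mathbb R^r\setminus\{0\}$ to the inclusion of $\Sigma^{r-1}$. By Brouwer's theorem, that inclusion is not homotopic to a constant. (For $r=1$, its two values have opposite signs.) This contradicts $(f,s)\in\mathcal D$.

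We have proved that $d(z_t,M\cap T^{-1}(0))\le\rho\sigma t$ for all small $t$. The number $\rho$ does not depend on $\sigma$, so (3.3) yields (3.2). **q.e.d.**

**4. A Farkas–Minkowski lemma without closure.** Let $K\subseteq X$ be a closed convex cone, with dual cone $K^0=\{x^*\in X^*;\ x^*\ge0\text{ on }K\}$. For a continuous sublinear function $\varphi:X\to\mathbb R$, put $\partial\varphi=\{z^*\in X^*;\ z^*\le\varphi\}$. Let $A=(A_1,\dots,A_p)$ with $A_j\in X^*$, and let $(x_i^*)_{i\in I}$ be a finite family in $X^*$. Assume that

(4H1) $A(K)=\mathbb R^p$, and the set $Q=\{h\in K;\ Ah=0,\ x_i^*(h)>0\text{ for }i\in I\}$ is nonempty.

The following is a standard consequence of convex separation.

**Proposition 4.1.** *Assume* (4H1). *Let $\varepsilon\ge0$, and suppose that $\varphi(h)\ge-\varepsilon\|h\|$ on $Q$. Then there are $z^*\in\partial\varphi$, $v^*\in K^0$, $\lambda\in\mathbb R^p$ and $\xi_i\ge0$ such that*

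(4.1) $\|z^*-v^*-\sum_j\lambda_jA_j-\sum_i\xi_ix_i^*\|\le\varepsilon$.

**Proof.** Put $\psi=\varphi+\varepsilon\|\cdot\|$. The convex set
$$\{(\alpha,Ah,(\beta_i));\ h\in K,\ \alpha>\psi(h),\ \beta_i<x_i^*(h)\}\subseteq\mathbb R\times\mathbb R^p\times\mathbb R^I$$
omits the origin. Finite-dimensional separation gives $(\mu,\lambda,\xi)\ne0$, with $\mu\ge0$ and $\xi_i\ge0$, such that
$$\ell:=\sum_j\lambda_jA_j+\sum_i\xi_ix_i^*\le\mu\psi\quad\text{on }K.$$
If $\mu=0$, evaluation at a point of $Q$ gives $\xi=0$, and then $A(K)=\mathbb R^p$ gives $\lambda=0$. So we may take $\mu=1$.

The set $\partial\varphi+\varepsilon B^*-K^0$ is convex and weak\*-closed, since its first two summands are weak\*-compact. Its support function on $X$ equals $\psi$ on $K$ and $+\infty$ elsewhere. It therefore contains $\ell$, which is (4.1). **q.e.d.**

With $\varepsilon=0$ and $\varphi$ linear, this shows that $K^0+\operatorname{lin}\{A_j\}+\operatorname{cone}\{x_i^*\}$ consists exactly of the functionals that are nonnegative on $Q$. Hence (4H1) makes this cone weak\*-closed.

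**5. Main result (almost minimum case).** We return to $(P_{\min})$ and assume that

(5H1) $T$ and $S$ are continuous, $M_{TS}\neq\emptyset$, and the restriction of $F$ to $M_{TS}$ is lower semicontinuous and bounded below.

An *upper approximation* of $F$ at $v$ is a continuous sublinear function $\varphi$ such that

(5D1) $\displaystyle\limsup_{t\to0+,\ h'\to h}t^{-1}(F(v+th')-F(v))\le\varphi(h)$, $\ h\in X$.

A Hadamard derivative, or an upper Fréchet differential in the sense of [15], is a linear upper approximation. In that case $\partial\varphi=\{\varphi\}$.

For $v\in M_{TS}$, put $I(v)=\{i;\ S_i(v)=0\}$. Given $0\le r\le p$, we call $v$ *$r$-qualified* if the following hold with $K=C_{r-1}(v;M)$:

(5H2) $T$ and the functions $S_i$, $i\in I(v)$, are Hadamard differentiable at $v$;

(5H3) $T'(v)K=\mathbb R^p$, and some $h_0\in K$ satisfies $T'(v)h_0=0$ and $S_i'(v)h_0>0$ for $i\in I(v)$;

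(5H4) after reordering the components, $T=(G,H)$, where $H$ has $r$ components and $G$ is $(K\cap\ker H'(v))$-stable at $v$.

Condition (5H3) is the Mangasarian–Fromovitz condition relative to $K$. Condition (5H4) follows from (2H1) with $P=K\cap\ker H'(v)$, and it is void when $r=p$.

**Theorem 5.1.** *Assume* (5H1). *Let $\varepsilon>0$, and let $u\in M_{TS}$ satisfy $F(u)\le\inf F(M_{TS})+\varepsilon$. There is $v\in M_{TS}$ with*

(5.1) $\|u-v\|\le\varepsilon^{1/2}$, $\quad F(v)\le F(u)$,

*which has the following property. If $v$ is $r$-qualified and $K=C_{r-1}(v;M)$, then for each upper approximation $\varphi$ of $F$ at $v$ there are $z^*\in\partial\varphi$, $v^*\in K^0$, $\lambda\in\mathbb R^p$ and $\xi_i\ge0$ such that*

(5.2) $\displaystyle\Big\|z^*-v^*-\sum_{j=1}^p\lambda_jT_j'(v)-\sum_{i\in I(v)}\xi_iS_i'(v)\Big\|\le\varepsilon^{1/2}$.

*If $M$ is linearly $(r-2)$-connected at $v$, then $K=C(v;M)$, both in the hypotheses and in the conclusion.*

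**Proof.** The set $M_{TS}$ is closed, hence complete. Ekeland's variational principle [7] gives $v\in M_{TS}$ satisfying (5.1) and

(5.3) $F(x)-F(v)\ge-\varepsilon^{1/2}\|x-v\|$, $\ x\in M_{TS}$.

Suppose $v$ is $r$-qualified. Let $h\in K$ satisfy $T'(v)h=0$ and $S_i'(v)h>0$ for $i\in I(v)$. Theorem 3.1 gives $x_t\in M$ with $Tx_t=0$ and $x_t=v+th+o(t)$.

For small $t$, every $S_i(x_t)$ is positive. This follows from (3D1) for the active indices, and from continuity for the others. Thus $x_t\in M_{TS}$. Insert $x_t$ in (5.3), divide by $t$ and use (5D1). We obtain $\varphi(h)\ge-\varepsilon^{1/2}\|h\|$.

Proposition 4.1 now gives (5.2). The last assertion follows from Theorem 1.2. **q.e.d.**

The case $r=p$ requires no derivative outside the feasible set.

**Corollary 5.2.** *Assume* (5H1). *Suppose that at each $v\in M_{TS}$ the set $M$ is linearly $(p-2)$-connected, and* (5H2), (5H3) *hold with $K=C(v;M)$. Then, for $\varepsilon$ and $u$ as above, there is $v\in M_{TS}$ satisfying* (5.1) *at which every upper approximation of $F$ admits multipliers as in* (5.2), *with $v^*\in C(v;M)^0$.*

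For instance, two equations are allowed whenever nearby points of $M$ can be joined in $M$ by paths of length comparable to their distance. One equation is allowed on any closed set.

Theorem 5.1 of [15] is contained in the case $r=0$. Its hypothesis (5H5) requires, at each feasible $v$ and for each $J\subseteq I(v)$, that $T_J=(T,(S_i)_{i\in J})$ satisfy
$$T_J'(v)K=\mathbb R^p\times\mathbb R^J,\qquad\Delta_{T_J}(v)\,\gamma_K(T_J'(v))<1/2,\qquad K=C(v;M).$$
The choice $J=I(v)$ gives our (5H3). The choice $J=\emptyset$ gives (2H1), hence (5H4). It also makes the Gâteaux differentiable map $T$ Lipschitz near $v$, hence Hadamard differentiable at $v$; and $S$ is Fréchet differentiable in [15]. So every feasible point is $0$-qualified. By Section 4, the additional closedness hypothesis (5H9) of [15] holds automatically.

The case $r=0$ rests on the classical Lyusternik–Graves method. The contribution here is the exchange of oscillation bounds for connectedness, with the exact index for every $r$. Clarke's rule [6] allows arbitrary closed sets, but it requires Lipschitz data and uses generalized gradients, which may be larger than $\{T_j'(v)\}$. For other rules with mixed differentiable and Lipschitz data, see Ye [16].

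**6. Exact minimum points.** At a minimum point, the error term disappears.

**Theorem 6.1.** *Let $T$ and $S$ be continuous, and let $v$ be an $r$-qualified local minimum point of $F$ on $M_{TS}$. For each upper approximation $\varphi$ of $F$ at $v$, there are $v^*\in C_{r-1}(v;M)^0$, $\lambda\in\mathbb R^p$ and $\xi_i\ge0$ with*

(6.1) $v^*+\sum_j\lambda_jT_j'(v)+\sum_{i\in I(v)}\xi_iS_i'(v)\in\partial\varphi$.

*If $M$ is linearly $(r-2)$-connected at $v$, then $C_{r-1}(v;M)=C(v;M)$.*

**Proof.** Inequality (5.3) holds near $v$ with $\varepsilon=0$. The rest of the proof of Theorem 5.1 applies unchanged. **q.e.d.**

**7. Sharpness.** The first example separating Clarke tangency from topological approximation is due to Bressan [4], in $\mathbb R^4$. We need examples in every dimension which are as highly connected as possible. They are built from spherical caps, in the manner of the classical circle-valued multifunction without a continuous selection (see [2]).

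Let $p\ge2$, and let $X=\mathbb R^p\times\mathbb R^p\times\mathbb R$ have the norm
$$\|(z,w,t)\|=\max\{\max_i|z_i|,\ |w|,\ |t|\}.$$
As in [15], the quantities $\Delta$ and $\gamma$ are computed with the maximum norm on the range space.

**Theorem 7.1.** *There are a closed set $M\subseteq X$ and a locally Lipschitz, everywhere Fréchet differentiable map $T:X\to\mathbb R^p$ such that:*

i) *$0\in M$ and $K:=C(0;M)=\{(z,w,t);\ w=0\}$;*

ii) *$M$ is linearly $(p-3)$-connected at $0$;*

iii) *$T'(0)(z,w,t)=z$, and $M\cap T^{-1}(0)=\{0\}$;*

iv) *for every splitting $T=(G,H)$ in which $G$ has at least one component, $\Delta_G(0)=\gamma_P(G'(0))=1$, where $P=K\cap\ker H'(0)$.*

**Proof.** *The set.* Let $\theta(s)$ equal $\pi$ on $[0,1]$, $\pi(2-s)$ on $[1,2]$, and $0$ for $s\ge2$. Put $\Gamma(0)=\Sigma^{p-1}$ and
$$\Gamma(y)=\{\omega\in\Sigma^{p-1};\ \angle(y,\omega)\le\theta(|y|)\},\qquad y\in\mathbb R^p\setminus\{0\} .$$
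Define
$$\Phi(z,t)=t^4\,\Gamma(z/t^2)\ \ (t\ne0),\qquad\Phi(z,0)=\{0\},\qquad M=\{(z,w,t);\ w\in\Phi(z,t)\}.$$

The Hausdorff distance $d_H$ between two caps is at most the angle between their centres plus the difference of their angular radii. For $|y|,|y'|\ge1$, this gives $d_H(\Gamma(y),\Gamma(y'))\le(\pi/2+\pi)|y-y'|$. For $|y|\le1$, the cap is the whole sphere and its centre may be chosen freely. Thus $\Gamma$ is Lipschitz with constant $5$.

For fixed $z$, the function $t\mapsto\theta(|z|/t^2)$ is locally Lipschitz on $t\neq0$. Its derivative has modulus at most $4\pi/|t|$ almost everywhere. Since $4+4\pi<17$ and $\Phi$ is continuous at $t=0$, we get

(7.1) $d_H(\Phi(z,t),\Phi(z',t'))\le5\tau^2|z-z'|+17\tau^3|t-t'|$ for $|t|,|t'|\le\tau$.

In particular, $M$ is closed. The constants in (7.1) tend to zero with $\tau$, so every direction $(z,0,t)$ belongs to $C(0;M)$. No other direction does, because $|w|=t^4$ on $M$. This proves i). Comparing $x$ with a nearest point of $M$, we also obtain from (7.1)

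(7.2) $d(w,\Phi(z,t))\le2\,d(x,M)$ for $x=(z,w,t)$ near $0$.

*Connectedness.* Let $Z$ be the set of points $(z,w,t)$ with $z$ and $w$ linearly dependent. For $(z,w,t)\notin Z$, the set $\Phi(z,t)$ has exactly one point nearest to $w$. This is clear for $t=0$. For $t\ne0$, the nearest point is $t^4w/|w|$ if that lies in the cap. Otherwise it is the point where the unique shortest arc from $t^4z/|z|$ to $t^4w/|w|$ leaves the cap. For $(z,w,t)\in M$, the nearest point is $w$ itself.

Replacing $w$ by this nearest point defines a retraction $\Pi:(X\setminus Z)\cup M\to M$. It is continuous, by uniqueness and (7.1). By (7.2), $\|\Pi(x)-x\|\le2\,d(x,M)$ near $0$.

Let $0\le j\le p-3$, and let $f:\Sigma^j\to M$ have values near $0$. We may assume that its image has diameter $d>0$. Extend $f$ to a map $f_0$ from $D^{j+1}$ to the convex hull of that image, smooth in the open ball. The Poisson integral does this, and for $j=0$ the affine extension does. For $a\in X$, put
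$$f_a(y)=f_0(y)+(1-|y|^2)a .$$
The map $f_a$ sends some interior point into $Z$ only if
$$a\in\{(\zeta-f_0(y))/(1-|y|^2);\ \zeta\in Z,\ |y|<1\}.$$
Now $Z$ consists of the points $(z,sz,t)$ and $(0,w,t)$. So the exceptional set is covered by two smooth images of manifolds of dimension at most
$$(p+2)+(j+1)\le2p<\dim X.$$
It therefore has Lebesgue measure zero. Choose $a$ outside it with $\|a\|\le d$.

Then $\Pi\circ f_a$ extends $f$ with values in $M$. The values of $f_a$ lie within $2d$ of a fixed point of $f(\Sigma^j)$, so those of $\Pi\circ f_a$ lie within $6d$ of that point. This proves ii), with $\kappa=12$.

*The map.* Take a smooth odd function $\psi:\mathbb R\to\mathbb R$ with $0\le\psi'\le1$, $\psi(s)=s$ for $|s|\le2$, and $\psi'(s)=0$ for $|s|\ge3$. Put
$$T_i(z,w,t)=z_i-t^2\psi(z_i/t^2)+t^2w_i,\qquad1\le i\le p,$$
the middle term being $0$ for $t=0$. That term is $O(t^2)$ uniformly in $z$. Hence $T$ is Fréchet differentiable everywhere, and at points with $t=0$ its derivative is the projection onto $z$.

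For $t\ne0$ and $s=z_i/t^2$, the partial derivatives of $T_i-z_i$ in $z_i$, $w_i$ and $t$ are
$$-\psi'(s),\qquad t^2,\qquad2t\,(s\psi'(s)-\psi(s)+w_i).$$
They are bounded on bounded sets, so $T$ is locally Lipschitz. The last two tend to zero as $(z,w,t)\to0$. The first has modulus at most one, with equality when $z_i=0$. Thus $\Delta_G(0)=1$. The equality $\gamma_P(G'(0))=1$ is immediate from i) and the choice of norms. This proves iv).

Finally, let $x=(z,w,t)\in M$. There are three cases.

- If $t=0$, then $w=0$ and $Tx=z$.
- If $t\ne0$ and $|z|\le2t^2$, then $Tx=t^2w\ne0$.
- If $t\ne0$ and $|z|>2t^2$, then $w=t^4z/|z|$. Since $s(s-\psi(s))\ge0$ for all $s$, we get $z\cdot Tx\ge t^6|z|>0$.

So $T$ vanishes on $M$ only at the origin, and iii) holds. **q.e.d.**

Now take $F(z,w,t)=t$ and $S\equiv1$. The only feasible point is $0$, and (5H1)–(5H3) hold with $K=C(0;M)$. Every $v^*\in K^0$ and every $T_j'(0)$ vanishes at the unit vector $(0,0,1)$. Therefore

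(7.3) $\|F'(0)-v^*-\sum_j\lambda_jT_j'(0)\|\ge1$ for all $v^*\in K^0$ and $\lambda\in\mathbb R^p$.

Thus, with the Clarke cone, (5.2) fails for every $\varepsilon<1$, and (6.1) fails too. This has three consequences.

First, for every $p\ge2$, the index $p-2$ in Corollary 5.2 cannot be replaced by $p-3$.

Second, let $0\le r\le p-1$. The set $M$ is linearly $(r-2)$-connected at $0$, and the product in (2H1) equals $1$. So, for $p\ge2$, the strict inequality (2H1) cannot be relaxed to a weak one as a substitute for (5H4).

Third, Theorem 6.1 gives the Clarke cone rule at $0\in M$ for every system of at most $p-1$ continuous equations satisfying (5H2) and (5H3), while the rule fails there for $p$ equations. Hence the positive result cannot be obtained by showing that the Clarke cone is an approximating cone suitable for arbitrarily many equations, as is done for the sets considered in [13].
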